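\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\runin}[1]{\vspace{0.1in}\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Approximate Mixed Equilibria of Simultaneous Auctions\\ Require Exponential Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a mixed Nash equilibrium can be found efficiently when $m$ items are sold in simultaneous single-item auctions. Many price of anarchy bounds are stated for these equilibria, since pure equilibria often do not exist.

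We show that for first price auctions with three submodular bidders, finding any $\eps$-approximate mixed equilibrium requires $2^{\Omega(m)}$ bits of randomized communication. Here values are in $[0,1]$, the error $\eps>0$ is a small absolute constant, and ties are broken by a fixed order. The bound holds for every sufficiently fine grid of bids, where an equilibrium always exists, and also for real bids. We prove the same bound for second price auctions with three subadditive bidders who do not overbid, for every sufficiently fine grid. In both formats the problem is easy one level lower in the complement free hierarchy.
\end{abstract}

\section{Introduction}

A simple way to run a combinatorial auction is to sell every item in its own sealed-bid auction, with all of these auctions held at once. A long line of work shows that the equilibria of this game are good. With first price auctions, every mixed Nash equilibrium obtains a $1-1/e$ fraction of the optimal welfare if the bidders are submodular \cite{ST13}, and half of it if they are subadditive \cite{FFGL13}. Second price auctions have similar guarantees as long as the bidders do not overbid \cite{CKS08,BR11,FFGL13}.

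Dobzinski, Fu, and Kleinberg \cite{DFK15} asked whether the equilibria behind such guarantees can be found. They studied pure equilibria of second price auctions. For a constant number of submodular bidders, they turned any allocation into an equilibrium with polynomially many value queries and no loss of welfare. For subadditive bidders they proved an exponential communication lower bound.

That lower bound is a reduction from disjointness, and it exploits the fact that a pure equilibrium may not exist. It says nothing about mixed equilibria, which are the natural prediction in exactly that case. It also says nothing about first price auctions, where a pure equilibrium exists only if a Walrasian equilibrium does \cite{HKMN11}. This paper treats both questions.

\runin{The Setting.} A set $M$ of $m$ items is for sale. Bidder $i$ has a monotone valuation $v_i:2^M\to[0,1]$ with $v_i(\emptyset)=0$. A valuation is \emph{submodular} if the marginal value of an item does not increase as the bundle grows, and \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$.

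Each bidder $i$ submits a bid $b_i(j)\geq 0$ for every item $j$. Bids must be multiples of an \emph{increment} $\delta$, where $\delta=0$ means that all real bids are permitted. Every item goes to a highest bidder, and ties are broken by a fixed order of the bidders. The utility of a bidder is the value of the bundle won minus the payments. We consider two formats.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item \emph{First price.} The winner of an item pays his own bid.
\item \emph{Second price.} The winner pays the highest other bid. All bid vectors, including deviations, must satisfy \emph{no overbidding}: $\sum_{j\in S}b_i(j)\le v_i(S)$ for every bundle $S$.
\end{itemize}
A profile of independent mixed strategies is an \emph{$\eps$-equilibrium} if no bidder can raise his expected utility by more than $\eps$. For $\delta>0$ an exact equilibrium exists by Nash's theorem.\footnote{The second price game is finite. In the first price game, take an equilibrium of the game with bids at most $2$. A deviation that bids more than $2$ on some item wins that item and has negative utility.}

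In the communication model each bidder knows only his own valuation. The bidders exchange messages, and at the end each of them outputs his own mixed strategy, which he need not announce. Protocols may be randomized and must succeed with probability $2/3$.

\runin{Our Goal: The Complexity of Finding Any Equilibrium.} We make the task as easy as we can. The equilibrium may be mixed and approximate, and nothing is required of its welfare. Our main result is that the task is still intractable.

\runin{Theorem: } There are constants $\eps,c>0$ such that finding an $\eps$-equilibrium of simultaneous first price auctions with three submodular bidders requires $2^{\Omega(m)}$ bits of communication, for every increment $0\le\delta\le c/m$. For $\delta=0$ this holds under the promise that an $\eps$-equilibrium exists.

\vspace{0.1in}\noindent For the same bidders, an exact pure equilibrium of the second price auction with real bids can be found with polynomially many value queries \cite{CKS08,DFK15}. The choice of payment rule thus makes an exponential difference. We next show that the second price auction becomes just as hard when the bidders are subadditive.

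\runin{Theorem: } There are constants $\eps,c>0$ such that finding an $\eps$-equilibrium of simultaneous second price auctions with three subadditive bidders who do not overbid requires $2^{\Omega(m)}$ bits of communication, for every increment $0<\delta\le c/m$.

\vspace{0.1in}\noindent In both theorems one of the three bidders is additive and has a publicly known valuation. We do not know whether this bidder can be removed.

The theorems determine where the problem becomes hard in the complement free hierarchy \cite{LLN06}. The following table is for a small constant $\eps$ and $\delta=c/m$ with a small constant $c$. Its polynomial entries follow from known procedures (see Appendix~\ref{app:easy}).
\begin{center}
\begin{tabular}{l|cccc}
 & gross substitutes & submodular & XOS & subadditive\\ \hline
first price & $\poly(m)$ & $2^{\Omega(m)}$ & $2^{\Omega(m)}$ & $2^{\Omega(m)}$\\
second price & $\poly(m)$ & $\poly(m)$ & $\poly(m)$ & $2^{\Omega(m)}$
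\end{tabular}
\end{center}
In each row the easy classes are exactly those that guarantee a pure equilibrium, up to ties and discretization. In the other classes, allowing the bidders to randomize restores existence but not tractability.

The values in our instances have $O(\log m)$ bits, so the lower bounds also apply to algorithms that make value and demand queries. By the usual simulation \cite{CS04,HM10}, they rule out every uncoupled dynamics that reaches an $\eps$-equilibrium in $2^{o(m)}$ rounds. In contrast, no-regret learning reaches an approximate \emph{coarse correlated} equilibrium in polynomially many rounds if computation is free.

\runin{Forced Randomization as a Channel.} We embed an arbitrary $N\times N$ game in an auction with $O(\log N)$ items. We then apply the communication lower bound for two-player games, first proved by Babichenko and Rubinstein \cite{BR17} and sharpened by G\"o\"os and Rubinstein \cite{GR18}.

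The obstacle is that the value of a bidder depends only on the bundle that he wins. To simulate a game, Alice's bundle must reveal Bob's action. But Alice can change what she sees by outbidding Bob, and the resulting competition creates payments as large as the payoffs that we are trying to simulate.

We get around this by using the competition. We construct an auction of constant size in which, in every approximate equilibrium, one bidder must toss a coin and another bidder learns the result from the items that he wins. Now run many copies of this auction side by side. The expected utility of the first bidder, payments included, depends only on the distribution of her bids in each copy separately. \emph{The correlation between the copies is free.} In particular, she can make her coin tosses spell out a codeword of her choice, up to a random sign, at no cost. An arbitrarily small perturbation of the valuations therefore decides which codeword she sends, and we use this perturbation to pay out the two-player game.

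\runin{Earlier Work.} The closest result is the lower bound of \cite{DFK15} for pure equilibria. Cai and Papadimitriou \cite{CP14} prove computational hardness for Bayesian equilibria of simultaneous second price auctions, and \cite{FGHLP21,CCCPS26} study the complexity of Bayesian equilibria of a single first price auction. Our games have complete information. Daskalakis and Syrgkanis \cite{DS16} show that no-regret learning in simultaneous auctions is computationally hard, and D\"utting and Kesselheim \cite{DK17} study best-response dynamics. Babichenko, Dobzinski, and Nisan \cite{BDN19} prove an exponential communication bound for finding a locally optimal allocation. Roughgarden \cite{R14} uses communication lower bounds to limit the welfare of equilibria, which is a different question from finding one. To our knowledge, no communication lower bound was known for mixed equilibria of either format.

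Our gadgets borrow from earlier examples. A bidder who hides which item he bids on appears in the AND-OR game of \cite{HKMN11}, and our four-item valuation is of the kind used by Feige and Vondr\'ak \cite{FV10}. The proof of Claim~\ref{cl:floor} follows an idea used for correlated equilibria of a single first price auction \cite{FLN16}.

\section{Embedding a Two-Player Game in an Auction}\label{sec:embed}

This section applies to both formats. Until the last step of each proof we do not require values to be at most $1$. We use the following lower bound.

\begin{theorem}[\cite{GR18}]\label{thm:GR}
There is a constant $\eps_0>0$ for which the following holds. Alice holds $U\in[0,1]^{N\times N}$ and Bob holds $V\in[0,1]^{N\times N}$, both of constant precision. Finding an $\eps_0$-approximate Nash equilibrium of the game $(U,V)$ requires $N^{2-o(1)}$ bits of randomized communication.
\end{theorem}

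The \emph{union} of several auctions on disjoint sets of items is the auction in which each bidder's valuation is the sum of his valuations in the parts. A bid vector is legal in the union if and only if it is legal in every part. A bidder's expected utility is the sum of his expected utilities in the parts, so it depends only on the marginals of the strategies on each part. It follows that the marginals of a $\gamma$-equilibrium form a $\gamma$-equilibrium of each part.

\subsection{Channels}

Consider an auction on $\ell$ items with a \emph{sender} $s$, a \emph{receiver} $r$, and a third bidder who is additive. Fix a measurable function $\chi$ from the sender's bid vectors to $\{\pm1\}$, decoding functions $f_s,f_r$ from bundles to $\{\pm1\}$, and integers $0\le n_s,n_r\le\ell$. Let $S_i$ denote the bundle won by bidder $i$. A profile of mixed strategies is \emph{$\nu$-clear} if for both $i\in\{s,r\}$,
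\[
\Pr[f_i(S_i)\ne\chi(b_s)]\le\nu \qquad\text{and}\qquad \E\big[(|S_i|-n_i)^2\big]\le\nu .
\]

\begin{definition}
The auction is a \emph{$\nu$-channel} if there is a $\gamma\in(0,1)$ such that for every increment $\delta\le\gamma$, every tie-breaking order, and every $\gamma$-equilibrium $\mu$:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item The profile $\mu$ is $\nu$-clear.
\item The sender has a strategy $\mu'_s$ with $|\E_{\mu'_s}[\chi]|\le\nu$, such that $(\mu'_s,\mu_{-s})$ is $\nu$-clear and gives her the same expected utility as $\mu$.
\end{enumerate}
\end{definition}

\subsection{The Construction}

Let $k$ be large and let $N=\lfloor e^{k/17}\rfloor$. By Hoeffding's inequality and a union bound, there are codewords $c^1,\ldots,c^N\in\{\pm1\}^k$ with $|\langle c^\alpha,c^\beta\rangle|\le k/2$ for all $\alpha\ne\beta$. For $x\in[-1,1]^k$ define
\[
\varphi_\alpha(x)=\varphi\Big(\frac{\langle x,c^\alpha\rangle}{k}\Big),\qquad\text{where}\quad \varphi(z)=\max\Big(0,\frac{16z^2-9}{7}\Big)^3 .
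\]
The function $\varphi$ is even and twice continuously differentiable. It vanishes on $[-\frac34,\frac34]$, and $\varphi(\pm1)=1$.

For each $x$, at most one index $\alpha$ has $|\langle x,c^\alpha\rangle|>3k/4$. Indeed, two such indices would give $3k/2<\|c^\alpha\pm c^\beta\|_1=k\pm\langle c^\alpha,c^\beta\rangle$ for some choice of sign. In particular, $\sum_\alpha\varphi_\alpha(x)\le1$.

Given a game $(U,V)$, define two functions on $[-1,1]^{2k}$:
\[
H_A(x,y)=\sum_\alpha\varphi_\alpha(x)\Big(1+\sum_\beta U_{\alpha\beta}\varphi_\beta(y)\Big),\qquad
H_B(x,y)=\sum_\beta\varphi_\beta(y)\Big(1+\sum_\alpha V_{\alpha\beta}\varphi_\alpha(x)\Big).
\]
At every point at most one $\alpha$ and one $\beta$ contribute to these functions or to their first two derivatives. Hence $0\le H_i\le2$, and there is an absolute integer constant $\Lambda\ge1$ such that
\begin{equation}\label{eq:smooth}
|\partial_tH_i|\le\Lambda/k\qquad\text{and}\qquad|\partial_t\partial_{t'}H_i|\le\Lambda/k^2\qquad\text{for all }t,t' .
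\end{equation}

Fix a rational constant $0<\nu\le\eps_0/(250\Lambda)$ and a $\nu$-channel with parameters $\ell$ and $\gamma$. Take the union of $2k$ copies of the channel, on item sets $M_1,\ldots,M_{2k}$. In the first $k$ copies Alice is the sender and Bob is the receiver. In the last $k$ copies their roles are reversed. Carol is the third bidder in all copies. Let $w_A$ and $w_B$ be the valuations of Alice and Bob in the union.

Let $i\in\{A,B\}$ and let $S$ be a bundle. The \emph{view} $\sigma_i(S)\in\{\pm1\}^{2k}$ has $t$-th coordinate $f_s(S\cap M_t)$ or $f_r(S\cap M_t)$, according to the role of $i$ in copy $t$. Similarly, let $n_{i,t}$ be $n_s$ or $n_r$ according to this role, and let $n_i=\sum_tn_{i,t}$. Define
\[
g_i(S)=k\cdot H_i(\sigma_i(S)),\qquad D_i(S)=\sum_{t=1}^{2k}\big(|S\cap M_t|-n_{i,t}\big)^2 .
\]
A \emph{penalty} is a set function $P_i$ that does not depend on $(U,V)$ and satisfies $|P_i(S)|\le6\Lambda D_i(S)$ for all $S$. We will use penalties to keep the valuations in the required class.

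\begin{definition}
Given penalties and $\kappa>0$, the game $\Gamma$ has the same strategies as the union of the $2k$ copies. The utility of each $i\in\{A,B\}$ is the utility in the union plus $\kappa\,(g_i(S_i)-P_i(S_i))$. Carol's utility is unchanged.
\end{definition}

\subsection{Recovering an Equilibrium of the Game}

Fix a strategy profile of $\Gamma$. Let $X\in\{\pm1\}^k$ be obtained by applying $\chi$ to Alice's bids in each of the first $k$ copies. Let $Y\in\{\pm1\}^k$ be obtained in the same way from Bob's bids in the last $k$ copies. Let
\[
p_\alpha=\E[\varphi_\alpha(X)],\qquad q_\beta=\E[\varphi_\beta(Y)] .
\]
The entries of each of these vectors sum to at most $1$. Complete them to distributions $\hat p$ and $\hat q$ by adding the missing mass to the first entry. Observe that $\hat p$ depends only on Alice's strategy, and $\hat q$ only on Bob's.

\begin{proposition}\label{prop:decode}
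Suppose that $\delta\le\gamma$ and $\kappa\le\nu\gamma/(81\Lambda\ell^4)$. In every $(\nu\kappa k)$-equilibrium of $\Gamma$, the pair $(\hat p,\hat q)$ is an $(\eps_0/2)$-approximate equilibrium of $(U,V)$.
\end{proposition}

\begin{proof}
Call a copy \emph{good} if the marginals of the strategies on it form a $\gamma$-equilibrium of the channel, and \emph{bad} otherwise. We first show that few copies are bad.

The function $g_i-P_i$ varies by at most $2k+24\Lambda k\ell^2\le26\Lambda k\ell^2$. A bidder may switch to an almost best response in all copies at once. Therefore the sum of his regrets over the copies is at most $\nu\kappa k+26\Lambda\kappa k\ell^2\le27\Lambda\kappa k\ell^2$. In a bad copy one of the three bidders has regret more than $\gamma$. So the number of bad copies is at most $81\Lambda\kappa k\ell^2/\gamma\le\nu k/\ell^2$.

\runin{Alice's payoff in equilibrium.} The profile is $\nu$-clear on every good copy. Thus Alice's view differs from $(X,Y)$ in at most $3\nu k$ coordinates in expectation, and $\E[D_A(S_A)]\le3\nu k$. By \eqref{eq:smooth}, flipping one coordinate changes $H_A$ by at most $2\Lambda/k$. Since $X$ and $Y$ are independent,
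\begin{equation}\label{eq:eqpay}
\frac1k\,\E[g_A-P_A]\le\E[H_A(X,Y)]+6\Lambda\nu+18\Lambda\nu=\sum_\alpha p_\alpha\big(1+(Uq)_\alpha\big)+24\Lambda\nu .
\end{equation}

\runin{A deviation.} Fix a row $\alpha^*$. Alice draws one uniformly random sign $\zeta$. Consider a good copy $t\le k$, and let $\mu'_s$ be the strategy that the definition of a channel provides for it. Under $\mu'_s$ the bit $\chi$ is within total variation distance $\nu/2$ of a uniform bit. So Alice can draw her bids in this copy, depending on $\zeta$, so that their distribution is exactly $\mu'_s$ and $\chi=\zeta c^{\alpha^*}_t$ with probability at least $1-\nu/2$. In every other copy she draws her bids from the marginal of her equilibrium strategy.

This deviation does not change her expected utility in any copy, and it keeps every good copy $\nu$-clear. Her view now differs from $(\zeta c^{\alpha^*},Y)$ in at most $4\nu k$ coordinates in expectation, and we still have $\E[D_A(S_A)]\le3\nu k$. Since $\varphi$ is even, $\varphi_\alpha(\zeta c^{\alpha^*})$ is $1$ for $\alpha=\alpha^*$ and $0$ otherwise. So under the deviation,
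\begin{equation}\label{eq:devpay}
\frac1k\,\E[g_A-P_A]\ge1+(Uq)_{\alpha^*}-26\Lambda\nu .
\end{equation}

\runin{Conclusion.} The deviation gains at most $\nu\kappa k$. Let $\eta=51\Lambda\nu$. By \eqref{eq:eqpay} and \eqref{eq:devpay},
\[
1+\max_\alpha(Uq)_\alpha\le\sum_\alpha p_\alpha\big(1+(Uq)_\alpha\big)+\eta .
\]
This implies both $\sum_\alpha p_\alpha\ge1-\eta$ and $\max_\alpha(Uq)_\alpha\le p^\top Uq+\eta$. The same argument for Bob gives $\sum_\beta q_\beta\ge1-\eta$. Hence
\[
\max_\alpha(U\hat q)_\alpha\le\max_\alpha(Uq)_\alpha+\eta\le\hat p^\top U\hat q+2\eta .
\]
The symmetric inequality holds for Bob, and $2\eta\le\eps_0/2$.
\end{proof}

\begin{corollary}\label{cor:hard}
Under the assumptions of Proposition~\ref{prop:decode}, finding a $(\nu\kappa k)$-equilibrium of $\Gamma$ requires $2^{\Omega(k)}$ bits of communication.
\end{corollary}

\begin{proof}
Alice's utility in $\Gamma$ depends only on $U$, Bob's depends only on $V$, and Carol's is fixed. So the holders of $U$ and $V$ can simulate a protocol for $\Gamma$. They then compute $\hat p$ and $\hat q$, round them to distributions whose entries are multiples of $N^{-2}$, and exchange them using $O(N\log N)$ bits. For large $N$ the result is an $\eps_0$-approximate equilibrium of $(U,V)$. By Theorem~\ref{thm:GR}, the protocol uses at least $N^{2-o(1)}-O(N\log N)=2^{\Omega(k)}$ bits.
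\end{proof}

\section{An Impossibility Result for First Price Auctions}\label{sec:first}

\begin{theorem}\label{thm:first}
There are constants $\eps,c>0$ such that for every $0\le\delta\le c/m$, finding an $\eps$-equilibrium of simultaneous first price auctions with three submodular bidders requires $2^{\Omega(m)}$ bits of communication. One of the bidders is additive and publicly known, and every instance in the proof has an $\eps$-equilibrium.
\end{theorem}

The proof has three parts. We first analyze an auction with four items in which the sender must randomize. We then turn it into a channel. Finally, we choose penalties that make $\Gamma$ an auction with submodular bidders.

\subsection{Proof part I: a sender who must randomize}

There are four items, divided into two \emph{sides} $Q_+=\{1,2\}$ and $Q_-=\{3,4\}$. Let $L$ be a large integer, $\rho=2L$, and $\omega=1/L$. Define
\[
\psi(S)=\begin{cases}
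0&\text{if }S=\emptyset,\\
2&\text{if }|S|=1,\\
3&\text{if $S$ consists of one item from each side},\\
4&\text{if $S$ contains a side}.
\end{cases}
\]
The marginal value of an item under $\psi$ is $2$ given the empty set, $1$ or $2$ given one item, $0$ or $1$ given two items, and $0$ given three. So $\psi$ is submodular. The third bidder, Carol, has value $\rho|S|$. The sender and the receiver have the submodular valuations
\[
w_s(S)=L\big(|S|+\psi(S)\big),\qquad
w_r(S)=(\rho+\omega)|S|+\one[S\cap Q_+\ne\emptyset]+\one[S\cap Q_-\ne\emptyset].
\]
Let $\chi_0$ be $+1$ if the sender bids more than $\rho+L^{-1/2}$ on item $1$, and $-1$ otherwise.

\begin{lemma}\label{lem:first}
For every large enough $L$ there is a $\gamma>0$ such that for every $\delta\le\gamma$ and every tie-breaking order, every $\gamma$-equilibrium has the following properties.
\begin{enumerate}
\setlength{\itemsep}{0pt}
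\item With probability $1-O(L^{-1/2})$, the sender wins exactly the side $Q_{\chi_0}$ and the receiver wins exactly the other side.
\item $|\E[\chi_0]|\le0.9$.
\end{enumerate}
\end{lemma}

The intuition is as follows. Competition with Carol keeps all prices at $\rho$ or more, so the sender wants exactly one side. The receiver then gets the other side cheaply. If the sender almost always took the same side, she would have to pay a premium to keep the receiver out of it, and she would prefer to switch.

In the proof we subtract $\rho$ from every bid and $\rho|S|$ from every value, which does not change the utilities. After this shift:
\begin{itemize}
\setlength{\itemsep}{0pt}
\item Carol's value is $0$.
\item The receiver's value is $\omega$ per item, plus $1$ for each side in which he wins an item. His utility is thus a sum over the two sides.
\item The sender's value is $2L$ if her bundle is a side, and is between $0$ and $L$ otherwise.
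\end{itemize}
Let $x_j,y_j,z_j\ge-\rho$ be the shifted bids of the sender, the receiver, and Carol on item $j$. Let $\pi_j$ be their maximum. To \emph{withdraw} from an item is to bid $-\rho$ on it. A bidder who withdraws may still win the item on a tie, but then it is free and cannot lower his utility.

We write $o(1)$ for a quantity that tends to $0$ with $\gamma$ when $L$ is fixed, uniformly over $\delta\le\gamma$ and over the equilibria. We take $\gamma$ so small that these terms are at most $1/L$. The constants in $O(\cdot)$ are absolute. We write $\E[Z;\mathcal A]$ for $\E[Z\cdot\one_{\mathcal A}]$, and $Z^+$ for $\max(Z,0)$. To bid \emph{just above} $t$ is to submit a permitted bid in $(t,t+\gamma]$.

\begin{claim}\label{cl:floor}
For every item $j$, $\E[(-\pi_j)^+]=o(1)$.
\end{claim}

\begin{proof}
Let $t<0$ be a permitted bid. For each of the receiver and Carol, consider the deviation that raises the bid on $j$ to $t$ whenever it is lower. If $\pi_j\ge t$, neither deviation loses anything. If $\pi_j<t$, then at least one of the two bidders did not win $j$, and this bidder gains at least $|t|$. At most one of them did win $j$, and this bidder loses $t-\pi_j$. Adding the two equilibrium conditions gives
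\[
|t|\cdot\Pr[\pi_j<t]\le\Psi(t),\qquad\text{where }\Psi(t)=\E[(t-\pi_j)^+]+2\gamma .
\]
If $t'<t$ and $t-t'\le|t|/2$, then $\Psi(t)-\Psi(t')\le(t-t')\Pr[\pi_j<t]\le\Psi(t)/2$. That is, $\Psi(t)\le2\Psi(t')$.

Fix $\theta>0$. For small $\gamma$ we can go from $-\rho$ to a permitted bid in $[-\theta,0)$ by $a$ such steps, where $a$ depends only on $\theta$ and $\rho$. Since $\Psi(-\rho)=2\gamma$, we get $\E[(-\pi_j)^+]\le\theta+2^{a+1}\gamma$. The claim follows because $\theta$ is arbitrary.
\end{proof}

\begin{claim}\label{cl:carol}
Carol wins an item with probability $o(1)$.
\end{claim}

\begin{proof}
Carol can withdraw from $j$, so $\E[\pi_j;\text{Carol wins }j]\le\gamma$. Fix $0<\theta\le\omega/4$. By Claim~\ref{cl:floor}, Carol wins $j$ at a price above $\theta$ with probability $o(1)$.

Now let the receiver raise his bid on $j$ to a permitted $t\in(\theta,2\theta]$ whenever it is lower. When he already wins $j$, this costs him at most $2\theta+(-\pi_j)^+$. When he newly wins $j$ he gains at least $\omega/2$, and this happens whenever Carol won $j$ at a price of at most $\theta$. So the latter event has probability at most $4\theta/\omega+o(1)$. Again $\theta$ is arbitrary.
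\end{proof}

\begin{claim}\label{cl:side}
The sender's bundle is a side with probability $1-O(1/L)$.
\end{claim}

\begin{proof}
The marginal values of the receiver and of Carol are at most $3/2$. Each of them can withdraw from $j$ whenever the bid on it exceeds $2$. Hence $\Pr[\pi_j>2\text{ and the sender loses }j]\le4\gamma$. By independence,
\[
\Pr[\max(y_j,z_j)>2]\cdot\Pr[x_j\le2]\le4\gamma .
\]
Call $j$ \emph{cheap} if the first factor is at most $2\sqrt\gamma$. If $j$ is not cheap, then the second factor is at most $2\sqrt\gamma$, so the sender wins $j$ with probability $1-o(1)$.

Let the sender withdraw from $Q_-$, bid just above $2$ on the cheap items of $Q_+$, and keep her bids on the other items of $Q_+$. She wins both items of $Q_+$ with probability $1-o(1)$. Her utility is at least $2L-4-F-o(1)$, where $F$ is her expected equilibrium payment for the items of $Q_+$ that are not cheap. By Claim~\ref{cl:floor}, her equilibrium utility is at most
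\[
2L-L\cdot\Pr[\text{her bundle is not a side}]-F+o(1).
\]
Comparing the two bounds proves the claim.
\end{proof}

Let $\mathcal E_+$ be the event that the sender wins exactly $Q_+$ and the receiver wins exactly $Q_-$. Let $\mathcal E_-$ be the event with the sides exchanged, and let $p_\pm=\Pr[\mathcal E_\pm]$. By the last two claims, $p_++p_-=1-O(1/L)$.

\begin{claim}\label{cl:price}
For every $j\in Q_+$ and $0<t\le1/2$,
\begin{align}
\Pr[\mathcal E_-\text{ and }\pi_j>t]&=O(1/(Lt)),\label{eq:low}\\
(1-t)\Pr[\pi_j\le t]&\le p_-+O(1/L).\label{eq:high}
\end{align}
The same holds with $+$ and $-$ exchanged.
\end{claim}

\begin{proof}
Suppose that the receiver withdraws from $j$. When he would have won $j$, he saves $\pi_j$. He then loses a value of $\omega$ if he also wins the other item of the side, and $1+\omega$ otherwise. The second case has probability $O(1/L)$. Together with Claim~\ref{cl:floor} this gives $\E[\pi_j^+;\text{the receiver wins }j]=O(1/L)$. Markov's inequality gives \eqref{eq:low}.

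The receiver wins an item of $Q_+$ with probability at most $p_-+O(1/L)$. So, by Claim~\ref{cl:floor}, his utility from this side is at most $p_-+O(1/L)$. If he bids just above $t$ on $j$ and withdraws from the other item of the side, he gets at least $(1-t-\gamma)\Pr[\pi_j\le t]$ from it. This gives \eqref{eq:high}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Let $t=L^{-1/2}$. By \eqref{eq:high}, $\Pr[\pi_1\le t]\le p_-+O(t)$. By \eqref{eq:low}, $\Pr[\mathcal E_-\text{ and }\pi_1\le t]\ge p_--O(t)$. Hence $\Pr[\mathcal E_+\text{ and }\pi_1\le t]=O(t)$. So, outside an event of probability $O(t)$, either $\mathcal E_+$ holds and $x_1=\pi_1>t$, or $\mathcal E_-$ holds and $x_1\le\pi_1\le t$. This proves the first part.

For the second part it suffices to show that $p_+\le0.9$ and $p_-\le0.9$, since then each value of $\chi_0$ has probability at most $0.9+O(t)\le0.95$. The two cases are symmetric, so suppose that $p_+>0.9$.

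We first show that the side $Q_-$ is almost always available at a low price. By \eqref{eq:low}, $\Pr[\pi_j\le t]\ge0.89$ for each $j\in Q_-$. So a bid above $t$ on $j$ wins with probability at least $0.89$, whichever bidder submits it. By Claim~\ref{cl:carol}, $\Pr[z_j>1/4]=o(1)$.

Next, let $\mathcal W$ be the event that $\max(y_3,y_4)>1/4$. The contribution of $\mathcal W$ to the receiver's expected utility from $Q_-$ is at most
\[
\Pr[\mathcal W]\cdot\big(1+2\omega-0.89/4\big)+o(1)\le0.8\Pr[\mathcal W]+o(1),
\]
where the $o(1)$ term accounts for negative prices. He can get at least $0.88$ from this side by bidding just above $t$ on item $3$ and withdrawing from item $4$. Switching to this bid whenever $\mathcal W$ occurs gains at most $\gamma$, so $\Pr[\mathcal W]=o(1)$.

It follows that the sender can get $2L-1/2-o(1)$ by bidding just above $1/4$ on both items of $Q_-$ and withdrawing from $Q_+$. Her equilibrium utility is at most $2L-\E[\pi_1^++\pi_2^+;\mathcal E_+]+o(1)$. Thus $\E[\pi_j^+;\mathcal E_+]\le1/4+o(1)$ for some $j\in Q_+$. By Markov's inequality, $\Pr[\pi_j\le1/2]\ge0.4-o(1)$. Now \eqref{eq:high}, with threshold $1/2$, gives $0.2\le p_-+O(1/L)\le0.1+O(1/L)$. This is a contradiction for large $L$.
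\end{proof}

\subsection{Proof part II: the channel}

\begin{lemma}\label{lem:firstchannel}
For every $\nu>0$ there is a first price $\nu$-channel in which all valuations are submodular and all marginal values are at least $1$.
\end{lemma}

\begin{proof}
Choose $h$ with $0.9^h\le\nu$, and take the union of $h$ copies of the four-item auction. Let $\chi$ be the product of the $h$ bits $\chi_0$, and let $n_s=n_r=2h$. The decoder $f_s$ reads the bit of each copy from the side that the sender wins, and $f_r$ reads it from the side that the receiver does not win. Each decoder outputs the product of these bits. On bundles that do not consist of one side in each copy the decoders are arbitrary.

Given a $\gamma$-equilibrium $\mu$, let $\mu'_s$ draw the sender's bids in the $h$ copies independently, from the marginals of $\mu_s$. This preserves her expected utility and the distribution of play in each copy. By Lemma~\ref{lem:first}, $|\E_{\mu'_s}[\chi]|\le0.9^h\le\nu$. Under both profiles, with probability $1-O(hL^{-1/2})$ all copies behave as in the first part of that lemma. Since always $(|S_i|-n_i)^2\le4h^2$, both profiles are $\nu$-clear when $L$ is large enough.
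\end{proof}

\subsection{Proof part III: submodular valuations}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Construct $\Gamma$ from the channel of Lemma~\ref{lem:firstchannel}, using the penalties
\[
P_i(S)=2\Lambda\Big(D_i(S)+\frac{(|S|-n_i)^2}{k}\Big).
\]
By the Cauchy--Schwarz inequality $(|S|-n_i)^2\le2kD_i(S)$, so $0\le P_i\le6\Lambda D_i$, as required.

We claim that $g_i-P_i$ is submodular. For a set function $G$ and distinct items $j,j'\notin S$, consider the second difference $G(S+j+j')-G(S+j)-G(S+j')+G(S)$. Adding an item changes at most one coordinate of the view. By \eqref{eq:smooth}, it changes $g_i$ by at most $2\Lambda$. There are two cases.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item If $j$ and $j'$ are in the same set $M_t$, the second difference of $g_i$ is at most $4\Lambda$. That of $P_i$ is at least $4\Lambda$.
\item Otherwise $j$ and $j'$ affect different coordinates of the view. By \eqref{eq:smooth}, the second difference of $g_i$ is at most $k\cdot4\cdot\Lambda/k^2=4\Lambda/k$. That of $P_i$ is exactly $4\Lambda/k$.
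\end{itemize}
So all second differences of $g_i-P_i$ are nonpositive. Moreover, the marginal values of $g_i-P_i$ are $O(\Lambda\ell)$ in absolute value. Fix a rational constant $\kappa>0$ that is small enough for Proposition~\ref{prop:decode} and makes the marginal values of $\kappa(g_i-P_i)$ at most $1$ in absolute value. Then
\[
v_i(S)=w_i(S)+\kappa\big(g_i(S)-P_i(S)\big)-\kappa\big(g_i(\emptyset)-P_i(\emptyset)\big)
\]
is normalized, monotone, and submodular. The first price auction with valuations $v_A$, $v_B$, and Carol's additive valuation is the game $\Gamma$, up to additive constants in the utilities.

All values are at most $Ck$ for a constant $C$. Divide all values and bids by $Ck$. The error $\nu\kappa k$ becomes the constant $\eps=\nu\kappa/C$. An increment of at most $c/m$, for $c=\gamma/C$, corresponds to an increment of at most $\gamma$ before scaling. Since $m=2k\ell$, Corollary~\ref{cor:hard} gives the bound $2^{\Omega(m)}$. For other values of $m$ we add fewer than $2\ell$ worthless items, which form a separate part of a union.

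For $\delta>0$ an equilibrium exists by Nash's theorem. For $\delta=0$ see Proposition~\ref{prop:exist} in the appendix.
\end{proof}

\section{An Impossibility Result for Second Price Auctions}\label{sec:second}

\begin{theorem}\label{thm:second}
There are constants $\eps,c>0$ such that for every $0<\delta\le c/m$, finding an $\eps$-equilibrium of simultaneous second price auctions with three subadditive bidders who do not overbid requires $2^{\Omega(m)}$ bits of communication. One of the bidders is additive and publicly known.
\end{theorem}

The proof has the same three parts. There is one new difficulty: perturbing a valuation also changes the set of legal bids, and we must keep this set a product over the copies.

\subsection{Proof part I: a sender who must randomize}

There are $d\ge64$ items, where $d$ is a power of two. Let $\omega=1/d^2$. Carol has value $4|S|$. The sender and the receiver have the valuations
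\[
w_s(S)=\omega|S|+5\cdot\one[S\ne\emptyset],\qquad
w_r(S)=(4+\omega)|S|+2\cdot\one[S\ne\emptyset]+2\cdot\one[|S|=d].
\]
Both are subadditive. The sender wants one item. The receiver would like to win all items, but he can only outbid her on a few of them without overbidding. So the sender has to hide her target.

Let $x_j,y_j,z_j$ be the bids of the sender, the receiver, and Carol on item $j$, this time without a shift. Let $\pi_j$ be their maximum. No overbidding implies that $z_j\le4$, that $x_j\le5+\omega$, that at most one $x_j$ exceeds $3$, and that
\begin{equation}\label{eq:budget}
\sum_j(y_j-4-\omega)^+\le4 .
\end{equation}
Let $J$ be the item on which the sender bids the most, with ties broken by index. In this section $o(1)$ tends to $0$ with $\gamma$ when $d$ is fixed, uniformly as before. We assume that $\gamma\le\omega/2$.

\begin{lemma}\label{lem:second}
For every small enough $\gamma$, every $\delta\le\gamma$, and every tie-breaking order, every $\gamma$-equilibrium has the following properties.
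\begin{enumerate}
\setlength{\itemsep}{0pt}
\item With probability $1-o(1)$, the sender's bundle is $\{J\}$ or $\emptyset$, and the receiver wins all other items.
\item The sender's bundle is empty with probability at most $5/d$.
\item $\Pr[J=j]\le11/d$ for every item $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Prices.} The receiver's marginal values are at least $4+\omega$. So he may raise his bid on any item to any level up to $4+\omega$ without overbidding. Carol may do so up to $4$. Such a raise never lowers the utility of the bidder who makes it.

Consider raising the bid on $j$ to a permitted level in $(4-\omega,4]$. When $\pi_j\le4-\omega$, at least one of these two bidders did not win $j$, and this bidder gains at least $\omega$. Hence
\begin{equation}\label{eq:floor2}
\Pr[\pi_j\le4-\omega]\le2\gamma/\omega=o(1).
\end{equation}
If the receiver raises his bid on $j$ to a permitted level in $(4,4+\omega]$, he gains at least $\omega$ whenever Carol won $j$. So Carol wins $j$ with probability $o(1)$. The sender bids at most $3$ on every item other than $J$, so by \eqref{eq:floor2} she wins such an item with probability $o(1)$. This proves the first part.

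\runin{The sender's guarantee.} Let the sender submit a permitted bid in $[5,5+\omega]$ on a uniformly random item $j$, and bid $0$ on the rest. Her utility is at least $5-\max(y_j,z_j)\ge1-\omega-(y_j-4-\omega)^+$. By \eqref{eq:budget}, her equilibrium utility $u_s$ satisfies
\begin{equation}\label{eq:guarantee}
u_s\ge1-\omega-4/d-\gamma .
\end{equation}
Her value never exceeds $6$, so she wins some item with probability at least $1/7$.

\runin{Protecting an item.} Fix an item $j$. Let the receiver submit a permitted bid in $(5+\omega,5+2\omega]$ on $j$, and a permitted bid in $(4,4+\omega]$ on every other item. He does not overbid. Let $\mathcal A$ be the event that he wins all items in the equilibrium, and let $o_{j'}=\max(x_{j'},z_{j'})$. Observe that $o_{j'}\le4$ for all $j'\ne J$, and that $o_J\le5+\omega$.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item If $J=j$, the deviation wins all items. If $\mathcal A$ holds, nothing changes. Otherwise he gains at least $2-1=1$: he gets the bonus for the full set, and only item $j$ can cost him more than $4+\omega$.
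\item If $J\ne j$, let $Z=2+\sum_{j'}(4+\omega-o_{j'})^+$. His equilibrium utility is at most $Z+2\cdot\one_{\mathcal A}$. The deviation wins every item other than $J$. It wins $J$ only if $o_J\le4+\omega$, and loses $J$ only if $o_J>4$. So it gives him at least $Z-\omega$.
\end{itemize}
The equilibrium condition therefore gives
\begin{equation}\label{eq:protect}
\Pr[J=j\text{ and not }\mathcal A]\le2\Pr[J\ne j\text{ and }\mathcal A]+\omega+\gamma .
\end{equation}

\runin{Conclusion.} Since $\Pr[\text{not }\mathcal A]\ge1/7$, inequality \eqref{eq:protect} implies that $3\Pr[J\ne j]\ge1/7-\omega-\gamma$. Thus $\Pr[x_j\le3]\ge\Pr[J\ne j]\ge1/30$ for every $j$. By \eqref{eq:floor2} and independence, $\Pr[\max(y_j,z_j)\le4-\omega]=o(1)$.

So, outside an event of probability $o(1)$, the sender wins at most one item and pays at least $4-\omega$ for it. If $a$ is the probability that she wins nothing, then $u_s\le(1-a)(1+2\omega)+o(1)$. Together with \eqref{eq:guarantee} this gives $a\le4/d+3\omega+o(1)\le5/d$, which is the second part. Finally $\Pr[\mathcal A]\le a$, so \eqref{eq:protect} gives $\Pr[J=j]\le2a+\omega+\gamma\le11/d$.
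\end{proof}

\subsection{Proof part II: the channel}

To turn the sender's choice into an almost unbiased bit we use the inner product extractor \cite{CG88}.

\begin{lemma}\label{lem:secondchannel}
For every $\nu>0$ there is a second price $\nu$-channel in which all valuations are subadditive and all marginal values are positive.
\end{lemma}

\begin{proof}
Take the union of two copies of the auction above, with targets $J_1$ and $J_2$. Identify the items of each copy with $\mathbb F_2^{\log_2d}$, and let $\chi=(-1)^{\langle J_1,J_2\rangle}$. The decoder $f_s$ computes this bit from the single item that the sender wins in each copy. The decoder $f_r$ computes it from the single item that the receiver is missing in each copy. On other bundles the decoders are arbitrary. Let $n_s=2$ and $n_r=2d-2$.

Given a $\gamma$-equilibrium $\mu$, let $\mu'_s$ draw the sender's bids in the two copies independently, from the marginals of $\mu_s$. This preserves her expected utility. By Lemma~\ref{lem:second}, under both profiles each decoder errs with probability at most $10/d+o(1)$, and $\E[(|S_i|-n_i)^2]\le40/d+o(1)$.

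The distributions of $J_1$ and $J_2$ have Euclidean norm at most $\sqrt{11/d}$. The matrix with entries $(-1)^{\langle j,j'\rangle}$ has operator norm $\sqrt d$. Hence $|\E_{\mu'_s}[\chi]|\le11/\sqrt d$. It remains to take $d$ large and then $\gamma$ small.
\end{proof}

\subsection{Proof part III: subadditive valuations}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Construct $\Gamma$ from the channel of Lemma~\ref{lem:secondchannel}, using the penalties $P_i(S)=2\Lambda(|S|-n_i)$. Since $|a|\le a^2$ for every integer $a$, we have $|P_i|\le2\Lambda D_i$, as required. Let
\[
\lambda_i(S)=\kappa\big(g_i(\emptyset)-P_i(\emptyset)\big)-\kappa\big(g_i(S)-P_i(S)\big).
\]
Adding an item changes $g_i$ by at most $2\Lambda$, so the marginal values of $\lambda_i$ lie in $[0,4\Lambda\kappa]$. Fix a rational constant $\kappa>0$ that is small enough for Proposition~\ref{prop:decode} and satisfies $4\Lambda\kappa\le\omega$. Then both $\lambda_i$ and $w_i-\lambda_i$ are monotone. Let $K=\Theta(k)$ be an upper bound on $w_A$ and $w_B$, so that $0\le\lambda_i\le K$.

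We add four new items, two \emph{keys} for Alice and two for Bob. A key is worthless to everyone but its owner. For a bundle $S$, let $\bar S$ be $S$ without the keys. For $i\in\{A,B\}$ define
\[
v_i(S)=w_i(\bar S)+\begin{cases}
0&\text{if $S$ contains no key of $i$},\\
K&\text{if $S$ contains one key of $i$},\\
2K-\lambda_i(\bar S)&\text{if $S$ contains both keys of $i$}.
\end{cases}
\]
This valuation is normalized and monotone. To see that it is subadditive, it suffices to consider disjoint bundles $S$ and $T$. If each contains one key of $i$, then $v_i(S\cup T)\le w_i(\bar S)+w_i(\bar T)+2K=v_i(S)+v_i(T)$. If $S$ contains both keys, we use the subadditivity of $w_i$ and the inequality $\lambda_i(\bar S\cup\bar T)\ge\lambda_i(\bar S)$. In the remaining cases the subadditivity of $w_i$ is enough.

We now determine the legal bids. Every bidder must bid $0$ on the keys of the others. The constraints for bundles without keys say that the bids of $i$ on the remaining items are legal in every copy of the channel. Conversely, take bids that are legal in every copy, and add a bid of $\delta$ on each of the keys of $i$. The result is legal for $v_i$, because $2\delta\le K$ and a bundle $S$ that contains a key of $i$ has $v_i(S)\ge w_i(\bar S)+K$.

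Consider a $(\nu\kappa k)$-equilibrium of this auction. Change the strategies of Alice and Bob so that they always bid $\delta$ on their own keys. Each of them now wins these keys for free. The change cannot lower the utility of the bidder who makes it, and it has no effect on the utilities of the others or on their deviations. So we still have a $(\nu\kappa k)$-equilibrium.

When $i$ holds both keys, the utility of $i$ equals the utility in $\Gamma$ plus a constant. Every deviation in $\Gamma$ extends to a legal deviation that wins both keys. Hence the original strategies, restricted to the items that are not keys, form a $(\nu\kappa k)$-equilibrium of $\Gamma$.

All values are $O(k)$ and $m=2k\ell+4$. We finish by scaling, padding, and applying Corollary~\ref{cor:hard}, as in the proof of Theorem~\ref{thm:first}.
\end{proof}

\appendix

\section{Missing Proofs of Section~\ref{sec:first}}

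Nash's theorem does not apply to real bids, so we show directly that Theorem~\ref{thm:first} is not vacuous for $\delta=0$. We are free to assign the roles of the three bidders. We assign them so that ties favor Alice, then Bob, and then Carol.

\begin{proposition}\label{prop:exist}
For $\delta=0$, every instance constructed in the proof of Theorem~\ref{thm:first} has an $\eps$-equilibrium for every $\eps>0$.
\end{proposition}

\begin{proof}
We work before scaling, and let all bidders bid $0$ on the worthless items. Carol has value $\rho$ for each remaining item, and we let her bid $\rho$ on each. Fix a small $\theta>0$ and an integer $T$ with $\rho+2T\theta>v_B(M)$. On each item, restrict the bids of Alice and Bob to the interlaced sets
\[
\{\rho-\theta\}\cup\{\rho+(2a+1)\theta:0\le a\le T\}\qquad\text{and}\qquad\{\rho-\theta\}\cup\{\rho+2a\theta:0\le a\le T\},
\]
respectively. Take an exact equilibrium of this finite two-player game. Both utilities in it are nonnegative, since the bid $\rho-\theta$ always loses.

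Consider a deviation of Alice or Bob to real bids. A bid below $\rho$ always loses, just as $\rho-\theta$ does. If Bob bids more than $\rho+(2T+1)\theta$ on some item, he wins it and his utility is negative. Every other real bid can be replaced by a bid from the restricted set that wins against exactly the same opposing bids and is higher by at most $\theta$. So neither of them can gain more than $m\theta$.

Carol's utility is $0$. She cannot win any item that she values for less than $\rho-\theta$, so she cannot gain more than $m\theta$ either. Taking $\theta=\eps/m$ completes the proof.
\end{proof}

\section{The Easy Classes}\label{app:easy}

For completeness we derive the polynomial entries of the table in the introduction. Both parts are direct adaptations of known procedures. Recall that a valuation is XOS if it is a maximum of nonnegative additive functions, called clauses. Gross substitutes valuations are submodular, and submodular valuations are XOS \cite{LLN06}.

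\begin{proposition}
Let $n\ge2$ be the number of bidders and let $0<\delta\le\eps/(2m)$. A pure $\eps$-equilibrium can be found with $\poly(n,m,1/\delta)$ bits of communication in first price auctions with gross substitutes bidders, and in second price auctions with XOS bidders.
\end{proposition}

\begin{proof}
For first price auctions we use the correspondence with Walrasian equilibria \cite{HKMN11}. Run the ascending auction of Kelso and Crawford \cite{KC82} with increment $\delta$. After $O(m/\delta)$ price increases it ends with prices $p$ and disjoint bundles $S_i$. Unallocated items have price $0$, and $S_i$ maximizes $v_i(T)-p(T)-\delta|T\setminus S_i|$. Let bidder $i$ bid $p_j+\delta$ on each $j\in S_i$, and $p_j$ on every other item $j$. His utility is at least $v_i(S_i)-p(S_i)-m\delta$. He cannot win an item $j$ for less than $p_j$, so no deviation gains more than $2m\delta\le\eps$.

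For second price auctions we use the dynamics of \cite{CKS08}. Maintain disjoint bundles $S_i$, initially empty, and legal bids $b_i$ that are positive exactly on $S_i$. Suppose that some bidder $i$ has a bundle $T$ with $v_i(T)-p(T)>v_i(S_i)+\eps$, where $p_j$ is the highest bid of the others on $j$. Let $a$ be a maximizing clause of $T$, rounded down to multiples of $\delta$. Bidder $i$ replaces $S_i$ by $\{j\in T:a_j>p_j\}$ and bids $a$ on this set. The previous owners of these items lower their bids on them to $0$.

The sum of all bids grows by at least $v_i(T)-m\delta-p(T)-v_i(S_i)>\eps/2$, and it never exceeds $n$. So the process stops after at most $2n/\eps$ steps. At this point every bidder $i$ has utility at least $v_i(S_i)$, and no deviation gives him more than $v_i(S_i)+\eps$.
\end{proof}

\end{document}
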